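# Sample-Optimal Fourier Phase Retrieval with Generative Priors and Unknown Point Scatterers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roughly $k\log L$ Gaussian magnitude measurements determine a signal in the range of an $L$-Lipschitz generative model with $k$ inputs. Diffraction experiments measure Fourier magnitudes instead, and for these the statement is false. We show that it becomes true, for every such model, when the sample also contains enough randomly placed point scatterers. The positions and strengths of the scatterers are unknown, they lie off the grid, and they may overlap the object. No mask is used. From $O(k\log(nLr))$ Fourier magnitudes, where $n$ is the ambient dimension and $r$ is the latent radius, any minimizer of the amplitude loss recovers the Fourier coefficients of both object and scatterers, up to translation and reflection. The mean error is at most a dimension-free multiple of the noise level, plus any prescribed constant. The number of scatterers is optimal up to a constant factor, even among methods that know their positions, and so is the number of measurements when $Lr\ge n^{\Omega(1)}$. With no object present, we obtain a stability theorem for the crystallographic phase problem: the $O(s)$ lowest Fourier magnitudes of $s$ randomly placed atoms determine the phases, under adversarial noise of constant relative size. Our guarantees concern global minimizers, and we do not give an efficient algorithm.

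## 1 Introduction

We study the recovery of an object $\mathbf x\in\mathbb C^n$ from the noisy Fourier magnitudes

$$y_i=|\hat x(\xi_i)+\hat\mu(\xi_i)|+\eta_i,\qquad i=1,\dots,m. \tag{1}$$

Here $\xi_i$ is a frequency, $\eta_i$ is noise, and $\mu$ is an *unknown* configuration of $s$ point scatterers. The object lies in the range of a generative model, as in [2].

Liu, Ghosh and Scarlett [1] showed that with Gaussian measurements, amplitude-based loss minimization is sample-optimal for every Lipschitz generative model. No such theorem holds for the magnitudes $|\hat x|$, since the range of a model may contain unrelated objects with the same power spectrum. The usual remedies are a mask or a holographic reference, both of which must be known to the decoder.

We ask whether a reference that is sparse and random, but unknown, can do the same job. The case $\mathbf x=0$ is already the phase problem of X-ray crystallography. Counting parameters suggests that a bounded number of magnitudes per atom should determine the phases [3], but a count says nothing about noise.

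The covering argument of [1] does not apply here. The randomness is in $\mu$, and the competing configurations have as much entropy as $\mu$ itself, so there is no room for a union bound over them.

### 1.1 Related Work

**Phase retrieval with generative priors:** Gaussian measurements are analyzed in [1] for Lipschitz models, and in [4] for networks with random weights. For unmasked Fourier magnitudes, uniqueness [5] and bi-Lipschitz bounds [6] are known for certain priors in generic position. Our theorem does not need a generic prior, and its stability constant is independent of the dimension. Fourier measurements *with* phases are treated in [7] under an incoherence assumption.

**Phase retrieval with a reference:** Holography with a known reference is analyzed in [8]. An unknown reference can be used when it is well separated from the object [9]. Adding gold particles to a specimen, and inferring their positions from the diffraction data, was proposed in [10]. Model (1) is an idealization of that experiment.

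**Sparse Fourier phase retrieval:** Bendory and Edidin [11] formulate uniqueness conjectures for sparse signals on a cyclic grid. They list noise and continuous signals among the matters that a full theory must address. Ghosh and Rigollet [12] prove local stability for collision-free signals and for generic symmetric ones, and Zhang and Zhang [13] study stability on finite abelian groups. Off the grid, Prony-type methods [14, 15] first recover the entire autocorrelation, and so use on the order of $s^2$ magnitudes. We are not aware of an earlier stability guarantee off the grid with $o(s^2)$ unmasked magnitudes.

### 1.2 Contributions

- We prove a recovery guarantee for (1) under an arbitrary Lipschitz generative prior (Theorem 1). It needs $s\log(n/s)\gtrsim k\log(Lr)$, and holds uniformly over objects, scatterer strengths and noise vectors.
- We deduce that $O(s)$ low-frequency magnitudes stably determine the phases for $s$ random off-grid atoms, with no logarithmic factor (Theorem 2).
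- We give matching lower bounds on the numbers of scatterers and measurements (Theorem 3). They hold even when $\mu$ is known, so not knowing the reference costs only constant factors.
- Our main tool is a uniform version of Wilson's Gaussian law for structure factors [16]. It holds simultaneously for all bounded weightings of a random set, and gives independence from all bounded sparse vectors that have little overlap with the translates and reflections of that set (Lemma 5).

### 1.3 Notation

The spatial dimension $d$ is fixed, and $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. We write $e(\theta)=e^{2\pi\mathrm i\theta}$. For an integer $R\ge1$, let $\Lambda=\{-R,\dots,R\}^d$ and $n=|\Lambda|$. The norms $\|\cdot\|_{L^p}$ refer to the uniform probability measure on $\Lambda$.

An object $\mathbf x\in\mathbb C^n$ has discrete Fourier transform $\hat x:\Lambda\to\mathbb C$, normalized so that $\|\hat x\|_{L^2}=\|\mathbf x\|_2$. For a measure $\sigma$ on $\mathbb T^d$, we set $\hat\sigma(\xi)=\int e(\xi\cdot t)\,d\sigma(t)$.

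Let $\mathcal G$ be the group of maps $a\mapsto t+a$ and $a\mapsto t-a$ of $\mathbb T^d$. These act on Fourier transforms by
$$(gF)(\xi)=e(\xi\cdot t)F(\xi)\qquad\text{and}\qquad(gF)(\xi)=e(\xi\cdot t)\overline{F(\xi)},$$
respectively, and preserve magnitudes. We use $B_2^k(r)$ for the Euclidean ball of radius $r$ in $\mathbb R^k$, and $C_d$ for constants depending only on $d$.

## 2 Amplitude-Based Loss Minimization with Unknown Scatterers

Partition $\mathbb T^d$ into $R^d$ half-open cubes of side $1/R$, called *cells*. A configuration $(t_1,\dots,t_s)$ is *dilute* if at most $s\sqrt{s/n}$ ordered pairs of distinct indices have their points in a common cell. For a constant $K\ge2$, define

$$\mathcal A=\Big\{\frac1{\sqrt s}\sum_{j=1}^s\omega_j\delta_{t_j}\ :\ (t_1,\dots,t_s)\text{ dilute},\ \ 1\le\omega_j\le K\Big\}.$$

We make two assumptions.

- **(A1)** The model $G:B_2^k(r)\to\mathbb C^n$ is $L$-Lipschitz, with $Lr\ge2$ and $\|G(\mathbf z)\|_2\le K$ for all $\mathbf z$.
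- **(A2)** The positions of $\mu\in\mathcal A$ are drawn from a law on dilute configurations whose density on $(\mathbb T^d)^s$ is at most $K^s$.

Since $K$ is arbitrary, the scatterers may carry any fixed small fraction of the energy. For small $s/n$, (A2) covers independent positions with any bounded density, conditioned on being dilute. It also covers uniform positions conditioned on being $1/R$-separated.

Given (1), let $(\mathbf q,\nu)\in\mathrm{Range}(G)\times\mathcal A$ minimize

$$\sum_{i=1}^m\big(y_i-|\hat q(\xi_i)+\hat\nu(\xi_i)|\big)^2 \tag{2}$$

to within an additive $\tau\ge0$.

**Theorem 1.** *There is $C=C(d,K)$, and for each $\delta\in(0,1)$ there is $c=c(d,K,\delta)>0$, such that the following holds. Assume (A1), (A2), and*

$$\frac1c\le s\le cn,\qquad s\log\frac ns\ge\frac1c\,k\log(Lr). \tag{3}$$

*Let $\xi_1,\dots,\xi_m$ either enumerate $\Lambda$, or be independent and uniform on $\Lambda$ with*

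$$m\ge\frac1c\Big(s\log\frac ns+k\log n\Big). \tag{4}$$

*Then, with probability at least $1-2e^{-cs\log(n/s)}$, for all $\mathbf x\in\mathrm{Range}(G)$, all weights $\omega_j\in[1,K]$, all $\boldsymbol\eta\in\mathbb R^m$, and all $(\mathbf q,\nu)$ as above, some $g\in\mathcal G$ satisfies*

$$\|\hat q-g\hat x\|_{L^1}+\|\hat\nu-g\hat\mu\|_{L^1}\le C\,\frac{\|\boldsymbol\eta\|_2+\sqrt\tau}{\sqrt m}+\delta. \tag{5}$$

*If the Fourier coefficients of all vectors in $\mathrm{Range}(G)$ are bounded by $K$, then the Euclidean error $\|\hat q-g\hat x\|_{L^2}$ obeys the same bound.*

The proof is in Appendices B and C. When $k\log(Lr)$ is a small enough fraction of $n$, taking the least $s$ allowed by (3) gives $m=O(k\log(nLr))$. Lipschitz bounds for neural networks are typically at least polynomial in $n$ [2]. In that case $m=O(k\log(Lr))$, the order obtained in [1] for Gaussian measurements.

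The noise may depend on everything else, so it also absorbs representation error. If $\mathbf x$ is only close to some $\mathbf p\in\mathrm{Range}(G)$, we apply the theorem to $\mathbf p$, with $|\eta_i|$ increased by at most $|\hat x(\xi_i)-\hat p(\xi_i)|$.

**Remark 1.** The bound (5) needs no incoherence assumption, but a Euclidean bound needs one. The two objects with $\hat x=\pm\sqrt n\,\mathbf 1_{\{\xi=0\}}$ are at distance $2$ modulo $\mathcal G$. Their magnitudes in (1) differ by at most $2K\sqrt{s/n}$ in $L^2$.

**Remark 2.** Some additive term in (5) is unavoidable. A model may contain $0$ together with all differences of two point masses of weight $s^{-1/2}$, and then a change of object can imitate the displacement of one scatterer. Our constant $c(d,K,\delta)$ comes from a compactness argument and is not explicit.

## 3 Sparse Phase Retrieval off the Grid

Taking $G\equiv0$ gives the classical random-atom model of a crystal, observed up to resolution $1/R$.

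**Theorem 2.** *Let $C,c$ be as in Theorem 1, with $1/c\le s\le cn$. Let $t_1,\dots,t_s$ be independent and uniform on $\mathbb T^d$. With probability $1-O(1/s)$, the configuration is dilute, and for all weights $\omega_j\in[1,K]$ and all $\nu\in\mathcal A$,*

$$\min_{g\in\mathcal G}\|\hat\nu-g\hat\mu\|_{L^1}\le C\,\big\||\hat\nu|-|\hat\mu|\big\|_{L^2}+\delta .$$

Thus, with a bounded number of magnitudes per atom, every admissible structure that approximately fits the magnitudes has approximately the right phases. In this regime the autocorrelation of $\mu$ has about $s^2$ peaks in only $O(s)$ cells, so the peaks cannot be resolved individually as in [14, 15].

## 4 Lower Bounds

The following theorem is proved in Appendix D.

**Theorem 3.** *For each $\delta\in(0,1)$ there is $C'=C'(d,\delta)$ such that the following holds when $n\ge C'$ and $Lr\ge C'$. Suppose that either*

*(a) $s\le n/2$, $\ k\log(Lr)\ge C's\log(n/s)$, and the frequencies enumerate $\Lambda$; or*

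*(b) $m\le\min\{k\log(Lr),n\}/C'$.*

*Then there is an $L$-Lipschitz $G:B_2^k(r)\to\mathbb C^n$, with all Fourier coefficients bounded by $1$, that has the following property. For every $\mu\in\mathcal A$ with all $\omega_j=1$, and in case (b) every choice of frequencies, there are $\mathbf x,\mathbf x'\in\mathrm{Range}(G)$ with*
$$\min_{g\in\mathcal G}\|\hat x'-g\hat x\|_{L^1}\ge\tfrac12$$
*whose noiseless measurement vectors, taken with the same $\mu$, are within Euclidean distance $\delta\sqrt m$.*

In either case no decoder can satisfy (5) with small $\delta$, even if it is told $\mu$. In particular, a guarantee for all priors requires the entropy of the scatterers to be at least of the order of that of the prior. This distinguishes our setting from the heavy-atom method of crystallography, which uses few heavy atoms together with specific knowledge of the rest of the sample.

## 5 Conclusion and Future Work

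Unknown random scatterers make Fourier phase retrieval well posed under every bounded Lipschitz generative prior. Up to constants, they are as effective as the same scatterers in known positions. The main remaining questions are to find an efficient decoder, to determine the right dependence of $c$ on $\delta$, and to identify the least ratio $n/s$ that allows stable phasing.

# Supplementary Material

## A General Auxiliary Results

We use the inequalities of Hoeffding, McDiarmid and Dudley in their standard forms [17]. We also use the following three facts.

- *Efron–Stein* [17]. If $Z$ is a complex function of independent Bernoulli$(p)$ variables $\beta_B$, then $\operatorname{Var}Z\le p\sum_B\mathbb E\big|Z|_{\beta_B=1}-Z|_{\beta_B=0}\big|^2$.
- *Vector contraction* [18]. For $1$-Lipschitz $h_i:\mathbb R^p\to\mathbb R$, independent uniform signs, and any bounded set of tuples $(u_i)$, we have $\mathbb E\sup\sum_i\epsilon_ih_i(u_i)\le\sqrt2\,\mathbb E\sup\sum_{i,l}\epsilon_{il}u_{il}$.
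- *Nets.* $\mathrm{Range}(G)$ has an $\varepsilon$-net of size at most $(1+2Lr/\varepsilon)^k$.

The first lemma is a form of the large sieve inequality.

**Lemma 1.** *For a finitely supported complex measure $\sigma$, let $\mathcal E(\sigma)=\sum_{\text{cells }I}|\sigma|(I)^2$. Then $\|\hat\sigma\|_{L^2}^2\le C_d\,\mathcal E(\sigma)$. If $J$ is a positive integer, and $\sigma'$ is obtained by rounding all positions down to the grid of mesh $1/(JR)$, then $\|\hat\sigma-\hat\sigma'\|_{L^2}^2\le C_dJ^{-2}\mathcal E(\sigma)$.*

*Proof.* The weights $\prod_l(1-|\xi_l|/2R)_+$ are at least $2^{-d}$ on $\Lambda$. They are the Fourier coefficients of a Fejér kernel $\mathsf F$, which satisfies $0\le\mathsf F(t)\le C_dR^d\prod_l(1+R|t_l|)^{-2}$ on $[-\frac12,\frac12]^d$. Hence
$$\sum_{\xi\in\Lambda}|\hat\sigma(\xi)|^2\le2^d\iint\mathsf F(t-t')\,d|\sigma|(t)\,d|\sigma|(t').$$
The symmetric matrix of suprema of $\mathsf F(t-t')$ over pairs of cells has row sums at most $C_dR^d$. This gives the first claim.

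For the second, move each atom to its rounded position at constant speed in unit time. No atom leaves its cell. The time derivative of the transform is $2\pi\mathrm i\sum_l\xi_l\hat\sigma_l(\xi)$, where $\sigma_l$ is the current measure weighted by the $l$-th velocity component. Since $|\xi_l|\le R$ and $\mathcal E(\sigma_l)\le(JR)^{-2}\mathcal E(\sigma)$, the first claim applies. ∎

Every $\nu\in\mathcal A$ has $\mathcal E(\nu)\le2K^2$.

**Lemma 2.** *Let $P,Q$ be complex-valued affine functions of a standard real Gaussian vector, with $P\not\equiv0$, and write $\|\cdot\|$ for the root mean square. Set*
$$D=|P|^2-|Q|^2,\qquad \kappa=\frac{\|D\|}{\|P\|+\|Q\|}.$$
*Then, for an absolute constant $c_0>0$,*
$$\mathbb E|\nabla D|^2\le2\|D\|^2,\qquad \big|\|P\|-\|Q\|\big|\le\kappa,\qquad \mathbb E\min\{1,(|P|-|Q|)^2\}\ge c_0\min\{1,\kappa^2\}.$$

*Proof.* The first bound follows from the Hermite expansion, since $\deg D\le2$. The second is $|\mathbb ED|\le\|D\|$.

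Hypercontractivity [19] gives $\mathbb ED^4\le81\|D\|^4$. By the Paley–Zygmund inequality, $|D|\ge\|D\|/2$ with probability at least $1/144$. By Markov's inequality, $|P|+|Q|>17(\|P\|+\|Q\|)$ with probability at most $1/289$. Hence $\big||P|-|Q|\big|\ge\kappa/34$ with probability at least $1/288$. ∎

## B A Uniform Wilson Law

### B.1 Setting and Outline

In this appendix we consider a sequence of instances, and all limits refer to this sequence. An instance consists of:

- a regular grid subgroup $\Gamma\subset\mathbb T^d$ with $N$ points;
- an integer $s$;
- a nonempty finite family $\mathcal B$ of functions on the dual group $\hat\Gamma$, each of mean square at most $K^2$.

With $\rho=s/N$ and $H=s\log(1/\rho)$, we assume

$$s\to\infty,\qquad\rho\to0,\qquad\log|\mathcal B|=o(H). \tag{6}$$

Then $s=o(H)$ and $\log N=o(H)$.

For $v:\Gamma\to\mathbb C$ and $F:\hat\Gamma\to\mathbb C$, write
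$$\hat v(\xi)=\sum_av(a)e(\xi\cdot a),\qquad \check F(a)=\mathbb E_\xi F(\xi)e(-\xi\cdot a),$$
where $\xi$ is uniform on $\hat\Gamma$. Let $\mathcal G_\Gamma$ consist of the maps $a\mapsto t\pm a$ with $t\in\Gamma$.

A sequence of vectors $v$ is *flat* if, for some constant $M$, each has at most $Ms$ nonzero entries, all of modulus at most $M/\sqrt s$. A vector is *Hermitian* if $v(-a)=\overline{v(a)}$. For Hermitian $v$, the transform $\hat v$ is the sum of the real functions
$$\theta^v_B(\xi)=\sum_{a\in B}v(a)e(\xi\cdot a)$$
over the *blocks* $B=\{a,-a\}$, and $\sum_B(\theta_B^v)^2\le2\|v\|_2^2$.

We need to control $e^{\mathrm i\hat v}$ for vectors $v$ that depend arbitrarily on a random set $S$. There are too many such vectors for a union bound. We therefore build an unbiased estimate of $e^{\mathrm i\hat v}$ from a small random sample of the entries of $v$, and take the union bound over samples.

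Sampling of this kind goes back to Maurey's empirical method; see also [20]. The use of a short description to confine a set is the idea of the container method [21], and [22] uses a related covering strategy for sumsets. The passage from Lemma 4 to Lemma 5 is the Stein–Tikhomirov method [23].

### B.2 Generic Sets

Let $\Psi$ be the set of functions $\operatorname{Re}\sum_{i\le T}\lambda_iF_i$ with $F_i\in\mathcal B$, $\lambda_i\in T^{-1}\mathbb Z[\mathrm i]$ and $|\lambda_i|\le T$. Here the integer $T$ tends to infinity slowly enough that $\log|\Psi|=o(H)$.

Put $\gamma=1/\log(1/\rho)$. For a fixed integer $b\ge2$, let $\mathcal V_b$ be the set of Hermitian vectors with at most $s/b$ nonzero entries, all lying in $(\gamma/\sqrt s)\mathbb Z[\mathrm i]$ and of modulus at most $b/\sqrt s$. Then
$$|\mathcal V_b|\le(eb/\rho)^{s/b}(3b/\gamma)^{2s/b}=e^{(1+o(1))H/b}.$$

For Hermitian $u$ and $\psi\in\Psi$, define

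$$F_{u,\psi}=e^{\mathrm i\psi}\prod_B\Big(1+b^2\big(e^{\mathrm i\theta^u_B}-1\big)\Big),\qquad E_{u,\psi}=\Big\{a:|\check F_{u,\psi}(a)|>\frac1{b\sqrt s}\Big\}.$$

Since $|1+b^2(e^{\mathrm i\theta}-1)|^2=1+2(b^4-b^2)(1-\cos\theta)\le e^{b^4\theta^2}$, we have

$$|F_{u,\psi}|\le\exp(b^4\|u\|_2^2). \tag{7}$$

The same bound holds when factors are omitted. For $u\in\mathcal V_b$ we have $\|u\|_2^2\le b$, so Parseval's identity gives $|E_{u,\psi}|\le b^2e^{2b^5}s$.

**Definition 1.** A sequence of $s$-subsets $S\subset\Gamma$ is *generic* if:

- **(G1)** $\max_{g\in\mathcal G_\Gamma\setminus\{\mathrm{id}\}}|S\cap gS|=o(s)$;
- **(G2)** for every fixed $b\ge2$, eventually $|S\cap E_{u,\psi}|\le3s/b$ for all $u\in\mathcal V_b$ and $\psi\in\Psi$.

**Lemma 3.** *In each instance, let $S$ be a uniformly random $s$-subset of $\Gamma$, and let an event of probability $e^{-o(H)}$ be given on the same probability space. Then one can choose an outcome from each event so that the resulting sequence of sets is generic.*

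*Proof.* Fix $b$. For given $u\in\mathcal V_b$ and $\psi\in\Psi$,
$$\mathbb P\big(|S\cap E_{u,\psi}|>3s/b\big)\le2^s\big(b^2e^{2b^5}\rho\big)^{3s/b}=e^{-(3-o(1))H/b}.$$
By a union bound, the condition in (G2) fails with probability at most $e^{-(2-o(1))H/b}$.

Next, suppose $|S\cap gS|\ge s/b$ with $g\ne\mathrm{id}$. The map $g$ has at most $2^d$ fixed points, and each pair $\{a,ga\}$ meets at most two other such pairs. So, for large $s$, the set $S$ contains $j=\lceil s/(4b)\rceil$ disjoint two-element pairs of this form. The probability that this happens for some $g$ is at most
$$2N\binom Nj\rho^{2j}\le2N(4eb\rho)^j=e^{-(1-o(1))H/(4b)}.$$

For each fixed $b_0$, the given event therefore eventually contains an outcome avoiding all these bad events for $2\le b\le b_0$. Let $b_0$ tend to infinity slowly. ∎

### B.3 Gaussian Limits and Independence

**Lemma 4.** *Let $S$ be generic, let $\psi\in\Psi$, and let $v$ be flat and Hermitian, with*

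$$\max_{t\ne0}|(S-t)\cap\operatorname{supp}v|=o(s). \tag{8}$$

*Then $\Phi=e^{\mathrm i(\hat v+\psi)}$ satisfies*
$$\sum_{a\in S}\big|\check\Phi(a)-\mathrm i\check\Phi(0)v(a)\big|=o(\sqrt s).$$

*Proof.* Round the real and imaginary parts of $v$ towards zero, to multiples of $\gamma/\sqrt s$. This preserves the hypotheses, and changes $v$ and $\check\Phi$ by $o(1)$ in $\ell_2$. We may thus assume that $v$ is rounded. Let $M\ge1$ be its flatness constant, fix an integer $b>2M$, and write $\theta_B=\theta_B^v$. Implied constants below may depend on $M$, $b$ and $d$.

**Sampling.** Keep each block independently with probability $b^{-2}$, and let $u$ be the restriction of $v$ to the kept blocks. Its expected support size is less than $s/(2b)$. By Chebyshev's inequality, $u\in\mathcal V_b$ with probability $1-o(1)$.

Put $F=F_{u,\psi}$, and let $F^B$ be the same product with the factor for $B$ omitted. By (7), both are bounded by a constant. The factor for $B$ has expectation $e^{\mathrm i\theta_B}$. Writing $B(a)$ for the block of $a$, the variable $Z_a=(F^{B(a)})^\vee(a)$ therefore has mean

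$$\mathbb EZ_a=\big(\Phi e^{-\mathrm i\theta_{B(a)}}\big)^\vee(a)=\check\Phi(a)-\mathrm iv(a)\check\Phi(0)-\mathrm iv(-a)\check\Phi(2a)\mathbf 1_{\{a\ne-a\}}+O(1/s). \tag{9}$$

The map $a\mapsto2a$ is at most $2^d$-to-one, and $\|\check\Phi\|_2=1$. By Cauchy–Schwarz, the moduli of the last two terms in (9) sum to $O(1)$ over $a\in S$.

**Variance.** Apply the Efron–Stein inequality to $Z_a$. The factor for $B(a)$ equals $1$ with probability at least $1/2$, independently of the other factors. We may therefore reinsert it at the cost of a factor $2$, which gives
$$\operatorname{Var}Z_a\le2b^2\sum_{B\not\ni a}\mathbb E\Big|\big((e^{\mathrm i\theta_B}-1)F^B\big)^\vee(a)\Big|^2 .$$

Both $\theta_B$ and $F-F^B$ are $O(s^{-1/2})$ uniformly. Hence
$$(e^{\mathrm i\theta_B}-1)F^B=\mathrm i\theta_BF+r_B,\qquad\|r_B\|_\infty=O(1/s).$$
At most $Ms$ of the $r_B$ are nonzero, so $\sum_B\sum_a|\check r_B(a)|^2=O(1/s)$.

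Moreover, $(\theta_BF)^\vee(a)=\sum_{a'\in B}v(a')\check F(a-a')$, and $a'\ne a$ when $B\not\ni a$. Consequently,
$$\sum_{a\in S}\sum_{B\not\ni a}|(\theta_BF)^\vee(a)|^2\le2\sum_{t\ne0}|\check F(t)|^2\sum_{a\in S}|v(a-t)|^2=o(1),$$
uniformly over the sample, by (7), (8) and flatness. We conclude that

$$\sum_{a\in S}\operatorname{Var}Z_a=o(1). \tag{10}$$

**Using genericity.** Draw $a$ uniformly from $S$, independently of the sample. Then:

- $|Z_a-\mathbb EZ_a|>1/(b\sqrt s)$ with probability $o(1)$, by (10);
- $Z_a\ne\check F(a)$ with probability at most $b^{-2}$;
- $|\check F(a)|>1/(b\sqrt s)$ with probability at most $3/b+o(1)$, by (G2).

Hence the set $S'=\{a\in S:|\mathbb EZ_a|>2/(b\sqrt s)\}$ eventually has at most $4s/b$ elements. We use (9) on $S\setminus S'$. On $S'$ we use Cauchy–Schwarz, with $\|\check\Phi\|_2=1$ and $\|v\|_2\le M^{3/2}$. This gives
$$\limsup\frac1{\sqrt s}\sum_{a\in S}\big|\check\Phi(a)-\mathrm i\check\Phi(0)v(a)\big|\le\frac2b+\frac{2(1+M^{3/2})}{\sqrt b}.$$
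Letting $b\to\infty$ completes the proof. ∎

In the next lemma the only randomness is the uniform frequency $\xi\in\hat\Gamma$. All vectors and functions may be chosen after seeing $S$.

**Lemma 5.** *Let $S$ be generic. Let $f_1,\dots,f_h$ be a fixed number of real flat vectors supported on $S$, whose Gram matrices converge to $\Sigma$. Let $z$ be flat, with $\max_{g\in\mathcal G_\Gamma}|gS\cap\operatorname{supp}z|=o(s)$. Let $F_1,\dots,F_{h'}\in\mathcal B$, with $h'$ fixed, and suppose that $(\hat z,F_1,\dots,F_{h'})$ converges in law to $Y$. Then*
$$(\hat f_1,\dots,\hat f_h,\hat z,F_1,\dots,F_{h'})\to(X,Y)\quad\text{in law},$$
*where $X$ is a centered circular complex Gaussian vector with covariance $\Sigma$, independent of $Y$.*

*Proof.* Fix complex coefficients $\lambda_0,\lambda_i,\lambda'_i$. Put $f=\sum_{i=1}^h\lambda_if_i$ and $\psi=\operatorname{Re}\sum_i\lambda_i'F_i$. For $\theta\in[0,1]$, define
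$$\Phi_\theta=\exp\big(\mathrm i\operatorname{Re}(\theta\hat f+\lambda_0\hat z)+\mathrm i\psi\big),\qquad\varphi(\theta)=\mathbb E_\xi\Phi_\theta .$$
By Lévy's continuity theorem, it suffices to show that $\varphi(1)=e^{-\|f\|_2^2/4}\varphi(0)+o(1)$. Changing $\psi$ by $o(1)$ in mean square, we may assume $\psi\in\Psi$.

We have $\operatorname{Re}(\theta\hat f+\lambda_0\hat z)=\hat v$, where $v(a)=\frac12\big(v_0(a)+\overline{v_0(-a)}\big)$ and $v_0=\theta f+\lambda_0z$. The vector $v$ is flat and Hermitian, and is supported on $\pm S\cup\pm\operatorname{supp}z$. By (G1) and the hypothesis on $z$, it satisfies (8), and
$$\sum_a\overline{f(a)}v(a)=\tfrac12\theta\|f\|_2^2+o(1).$$
Since $\|f\|_\infty=O(s^{-1/2})$, Lemma 4 yields
$$\mathbb E_\xi\big[\overline{\hat f}\,\Phi_\theta\big]=\sum_{a\in S}\overline{f(a)}\,\check\Phi_\theta(a)=\tfrac{\mathrm i}2\theta\|f\|_2^2\,\varphi(\theta)+o(1).$$
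Applying the lemma to $(-v,-\psi)$ and conjugating gives the same formula for $\mathbb E_\xi[\hat f\Phi_\theta]$. Therefore
$$\varphi'(\theta)=\mathrm i\,\mathbb E_\xi\big[(\operatorname{Re}\hat f)\Phi_\theta\big]=-\tfrac12\theta\|f\|_2^2\,\varphi(\theta)+o(1).$$
The error tends to zero for each $\theta$ and is uniformly bounded. Multiply by $e^{\theta^2\|f\|_2^2/4}$, integrate over $[0,1]$, and use dominated convergence. ∎

## C Proofs of Theorems 1 and 2 (Recovery Guarantees)

### C.1 Simplified Outline of the Proof

Some atoms of a competitor $\nu$ form translated or reflected copies of large subsets of the atoms of $\mu$. Since $\nu$ has only $s$ atoms, at least half of the true atoms are copied at most once. We group these according to the map that copies them.

By Lemma 5, each group contributes a Gaussian field, independent of the remaining contributions. Differentiating the difference of intensities with respect to that field returns a difference of the complex fields themselves. Each group thus acts as a holographic reference, although the decoder never has to identify it.

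### C.2 Stability with All Frequencies

Write $\|F\|_{\rm tr}=\|\min\{1,|F|\}\|_{L^2}$, which satisfies the triangle inequality. Define

$$\mathrm{Loss}=\big\||\hat q+\hat\nu|-|\hat x+\hat\mu|\big\|_{\rm tr},\qquad \mathrm{Err}(g)=\Big\|\frac{\hat q-g\hat x}{1+|\hat x|}\Big\|_{\rm tr}+\Big\|\frac{\hat\nu-g\hat\mu}{1+|\hat x|}\Big\|_{\rm tr}.$$

**Lemma 6.** *There is $C_0=C_0(d,K)$, and for each $\delta>0$ there is $c>0$, such that the following holds under (A1), (A2) and (3). With probability at least $1-e^{-cs\log(n/s)}$, for all weights of $\mu$, all $\nu\in\mathcal A$, and all $\mathbf x,\mathbf q\in\mathrm{Range}(G)$,*

$$\min_{g\in\mathcal G}\mathrm{Err}(g)\le C_0\,\mathrm{Loss}+\delta. \tag{11}$$

*Proof.* The constant $C_0$ is determined in Step 5, and depends only on $d$ and $K$. Fix $\delta$, and choose $\varepsilon>0$ with $(7+5C_0)\varepsilon<\delta$.

Suppose that no $c$ works. Then there is a sequence of instances with $s\to\infty$, $s/n\to0$ and $k\log(Lr)=o(s\log(n/s))$, in which (11) fails with probability $e^{-o(s\log(n/s))}$. We pass to subsequences freely.

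**Step 1: Discretization.** By Lemma 1, fix an integer $J\ge3$ such that rounding to the grid $\Gamma$ of mesh $1/(JR)$ changes the transform of any measure with $\mathcal E\le2K^2$ by at most $\varepsilon$ in $L^2$. The set $\Lambda$ embeds in $\hat\Gamma$, with density at least $J^{-d}$.

Let $\mathcal B$ consist of $\mathbf 1_\Lambda$, the characters $\xi\mapsto e(\xi\cdot t)$ for $t\in\Gamma$, and the transforms of an $\varepsilon$-net of $\mathrm{Range}(G)$, extended by zero outside $\Lambda$. Then (6) holds.

By (A2), the set of dilute configurations for which (11) fails has Lebesgue measure at least $K^{-s}e^{-o(H)}=e^{-o(H)}$. Under Lebesgue measure, the rounded positions are independent and uniform on $\Gamma$. Adding random points to make up for repetitions gives a uniformly random $s$-subset $S$ that contains them. By Lemma 3, we can select failing configurations for which $S$ is generic. Fix these, together with $\mu,\nu,\mathbf x,\mathbf q$ violating (11).

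Replace $\mathbf x$ and $\mathbf q$ by their nearest net points. From each of $\mu$ and $\nu$, delete the atoms that share a cell with another atom of the same measure. The deleted part has $o(s)$ atoms and $\mathcal E\le2K^2\sqrt{s/n}=o(1)$.

Round the remaining atoms, obtaining nonnegative vectors $f$ (from $\mu$) and $w$ (from $\nu$) on $\Gamma$. Each has at most $s$ nonzero entries, at most one per cell, all lying in $[1/\sqrt s,K/\sqrt s]$. The vector $f$ is supported on $S$, and is nonzero at all but $o(s)$ points of $S$.

**Step 2: Reduction to finitely many copies.** List $\mathcal G_\Gamma$ as $g_1,g_2,\dots$ in decreasing order of $|gS\cap\operatorname{supp}w|$. By a diagonal argument, assume that $|g_lS\cap\operatorname{supp}w|/s\to\pi_l$ for every $l$. By (G1), distinct sets $g_lS$ meet in $o(s)$ points, so $\sum_l\pi_l\le1$.

Fix a large integer $h$. Let $h^*\to\infty$ slowly enough that
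$$\frac1s\sum_{h<l\le h^*}|g_lS\cap\operatorname{supp}w|\to\sum_{l>h}\pi_l .$$
Set $w$ to zero on $\bigcup_{h<l\le h^*}g_lS$. For $h$ large enough, Lemma 1 shows that this changes $\hat w$ by at most $\varepsilon+o(1)$ in $L^2$. Since $\pi_l\to0$, we now have

$$\max_{g\notin\{g_1,\dots,g_h\}}|gS\cap\operatorname{supp}w|=o(s). \tag{12}$$

In total, $\hat x,\hat q,\hat\mu,\hat\nu$ have changed by at most $\varepsilon,\varepsilon,\varepsilon,2\varepsilon$ in $L^2$, up to $o(1)$. The function $\min\{1,u/u'\}$ is $1$-Lipschitz in each of $u\ge0$ and $u'\ge1$. Hence $\mathrm{Err}(g)$ has changed by at most $7\varepsilon+o(1)$, and $\mathrm{Loss}$ by at most $5\varepsilon+o(1)$.

From now on both quantities refer to the modified data. By the choice of $\varepsilon$, we obtain a contradiction if we find a sequence $g$ with

$$\lim\mathrm{Err}(g)\le C_0\lim\mathrm{Loss}. \tag{13}$$

**Step 3: The Gaussian limit.** For $1\le l\le h$, put $w_l(a)=w(g_la)\mathbf 1_S(a)$. Let $z$ be the restriction of $w$ to the complement of $\bigcup_{l\le h}g_lS$. By (12), $z$ satisfies the hypothesis of Lemma 5. By (G1),
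$$\hat w=\hat z+\sum_{l=1}^hg_l\hat w_l+o(1)\quad\text{in }L^2 .$$

For $a\in S$, let $\mathsf n(a)$ be the number of indices $l$ with $w_l(a)\ne0$. Again by (G1),

$$\sum_{a\in S}\mathsf n(a)+|\operatorname{supp}z|\le s+o(s). \tag{14}$$

Partition $S$ into
$$S_0=\{\mathsf n=0\},\qquad S_l=\{\mathsf n=1,\ w_l\ne0\}\ \ (1\le l\le h),\qquad S_\infty=\{\mathsf n\ge2\}.$$
Put $f_l=f\mathbf 1_{S_l}$ and $\sigma_l^2=\lim\|f_l\|_2^2$. From (14), we have $|S_\infty|\le s/2+o(s)$ and $|\operatorname{supp}z|\le|S_0|+o(s)$. Together with Lemma 1, this gives

$$\sum_{l=0}^h\sigma_l^2\ge\frac12,\qquad 1\le\sigma_\infty^2+\sum_{l=0}^h\sigma_l^2\le K^2,\qquad \limsup\|\hat z\|_{L^2}^2\le C_dK^2\sigma_0^2. \tag{15}$$

Write $g_la=t_l\pm a$, where each sign may be assumed constant along the sequence. Apply Lemma 5 to all the $f_l$ and $w_l$, and to the functions
$$\hat z,\quad\hat x,\quad\hat q,\quad\mathbf 1_\Lambda,\quad e(\xi\cdot t_1),\dots,e(\xi\cdot t_h).$$
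These functions are bounded in mean square, so their joint law converges along a subsequence. The list includes $\mathbf 1_\Lambda$, whose mean is bounded below. The conclusion of Lemma 5 therefore also holds for $\xi$ uniform on $\Lambda$, which we assume from now on.

Denote the limits of $\hat f_l,\hat w_l,\hat z,\hat x,\hat q,e(\xi\cdot t_l)$ by $X_l,W_l,Z,U,V,\zeta_l$. The $X_l$ and $W_l$ are jointly circular Gaussian, and independent of $Y=(Z,U,V,\zeta_1,\dots,\zeta_h)$.

Let $O_l$ be the real-linear isometry of $\mathbb C$ given by $u\mapsto\zeta_lu$ or $u\mapsto\zeta_l\bar u$, according to the sign of $g_l$. The total fields $\hat x+\hat f$ and $\hat q+\hat w$ converge in law, jointly with the variables above, to
$$P=U+X_\infty+\sum_{l=0}^hX_l,\qquad Q=V+Z+\sum_{l=1}^hO_lW_l .$$
In particular, $\mathrm{Loss}\to\Delta$, where $\Delta^2=\mathbb E\min\{1,(|P|-|Q|)^2\}$.

**Step 4: Each group is a reference.** Put $g_0=\mathrm{id}$, $O_0=\mathrm{id}$ and $\alpha_0=0$. For $1\le l\le h$, put $\alpha_l=\lim\langle w_l,f_l\rangle/\sigma_l^2\ge0$, with $\alpha_l=0$ if $\sigma_l=0$.

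The sets $S_l$ are disjoint, and $w_l$ vanishes on $S_{l'}$ for $l'\in\{0,\dots,h\}\setminus\{l\}$. Hence $X_0,\dots,X_h$ are mutually independent, and are independent of $X_\infty$ and the variables $W_l-\alpha_lX_l$.

Condition on $Y$, and write $\|\cdot\|$ for the conditional root mean square. Then $P$ and $Q$ are affine in a standard Gaussian vector. We may choose this vector to have planar components $\gamma_0,\dots,\gamma_h\in\mathbb R^2=\mathbb C$ with $X_l=\sigma_l\gamma_l/\sqrt2$, on which $X_\infty$ and the $W_l-\alpha_lX_l$ do not depend. With $D$ and $\kappa$ as in Lemma 2,
$$\nabla_{\gamma_l}D=\sqrt2\,\sigma_l\big(P-\alpha_lO_l^{-1}Q\big).$$
The first bound of Lemma 2 gives the key inequality

$$\sum_{l=0}^h\sigma_l^2\,\big\|P-\alpha_lO_l^{-1}Q\big\|^2\le\|D\|^2. \tag{16}$$

By (15), $1\le\|P\|\le K(1+|U|)$. Suppose first that $\kappa\le1$. Then $\|Q\|\le2\|P\|$, so $\|D\|\le3\kappa\|P\|$. Since $\alpha_l\ge0$,
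$$|1-\alpha_l|\,\|Q\|\le\big|\|Q\|-\|P\|\big|+\big|\|P\|-\alpha_l\|Q\|\big|\le\kappa+\|P-\alpha_lO_l^{-1}Q\|.$$
Hence $\|Q-O_lP\|\le2\|P-\alpha_lO_l^{-1}Q\|+\kappa$. Substituting this into (16), and also using the term $l=0$ of (16) on its own, we obtain

$$\sum_{l=0}^h\sigma_l^2\min\Big\{1,\frac{\|Q-O_lP\|^2}{(1+|U|)^2}\Big\}\le74K^2\min\{1,\kappa^2\},\qquad\sigma_0^2\le9K^2\min\{1,\kappa^2\}. \tag{17}$$

When $\kappa>1$, both bounds follow directly from (15).

Now average (17) over $Y$. By Lemma 2, $\mathbb E\min\{1,\kappa^2\}\le\Delta^2/c_0$. Since $\sum_{l=0}^h\sigma_l^2\ge1/2$, there is a nonrandom index $l\in\{0,\dots,h\}$ such that

$$\mathbb E\min\Big\{1,\frac{\|Q-O_lP\|^2}{(1+|U|)^2}\Big\}\le\frac{148K^2}{c_0}\Delta^2,\qquad\sigma_0^2\le\frac{9K^2}{c_0}\Delta^2. \tag{18}$$

**Step 5: Separating the object from the scatterers.** We use $\|\cdot\|_{\rm tr}$ also for random variables in the limit. By conditional Jensen and (18),
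$$\Big\|\frac{Q-O_lP}{1+|U|}\Big\|_{\rm tr}=O(K\Delta).$$
The Gaussian terms are centered given $Y$, so
$$|V+Z-O_lU|=\big|\mathbb E[Q-O_lP\mid Y]\big|\le\|Q-O_lP\|.$$
By Fatou's lemma and (15), $\mathbb E|Z|^2\le C_dK^2\sigma_0^2$. Using both parts of (18), we get
$$\Big\|\frac{V-O_lU}{1+|U|}\Big\|_{\rm tr}\le C_dK^2\Delta .$$
This bounds the limit of the first term of $\mathrm{Err}(g_l)$. The numerator of the second term converges to $(Q-O_lP)-(V-O_lU)$, so the triangle inequality bounds that term too. Thus (13) holds with $g=g_l$ and $C_0=C_dK^2$. This constant does not depend on $\varepsilon$, $J$ or $h$, as required. ∎

### C.3 Subsampling the Frequencies

Let $\mathrm{Loss}_m$ be defined as $\mathrm{Loss}$, with the average over $\Lambda$ replaced by the average over $\xi_1,\dots,\xi_m$.

**Lemma 7.** *Let the frequencies be independent and uniform. Assume (3) and (4), with $c$ small enough in terms of $d,K,\delta$. With probability at least $1-e^{-cs\log(n/s)}$, we have $\mathrm{Loss}\le\mathrm{Loss}_m+\delta$ for all $\mathbf x,\mathbf q\in\mathrm{Range}(G)$ and all $\mu,\nu\in\mathcal A$.*

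*Proof.* Fix $\mathbf x$ and $\mathbf q$, and let $\Xi=\sup_{\mu,\nu\in\mathcal A}(\mathrm{Loss}^2-\mathrm{Loss}_m^2)$. Each term averaged in $\mathrm{Loss}_m^2$ lies in $[0,1]$, and is a $2\sqrt2$-Lipschitz function of $(\hat\mu(\xi_i),\hat\nu(\xi_i))$. Symmetrization and vector contraction give
$$\mathbb E\,\Xi\le O(1)\cdot\mathbb E\sup_{\nu\in\mathcal A}\Big|\int\mathsf T\,d\nu\Big|,\qquad\mathsf T(t)=\frac1m\sum_{i=1}^m\epsilon_i\,e(\xi_i\cdot t),$$
where the $\epsilon_i$ are independent uniform signs.

Given the frequencies, $\mathsf T(t)$ has sub-Gaussian norm $O(m^{-1/2})$, and $\mathsf T(t)-\mathsf T(t')$ has sub-Gaussian norm at most $C_dR|t-t'|/\sqrt m$. By Dudley's inequality, the supremum $\mathsf T_I$ of $|\mathsf T|$ over a cell $I$ has sub-Gaussian norm at most $C_d/\sqrt m$.

The sum of the $s$ largest values of $\mathsf T_I^2$ is at most $s\lambda+\sum_I(\mathsf T_I^2-\lambda)_+$ for every $\lambda\ge0$. Taking $\lambda=C_d\log(n/s)/m$ shows that its mean is at most $C_d\,s\log(n/s)/m$. Each $\nu\in\mathcal A$ meets at most $s$ cells and has $\mathcal E(\nu)\le2K^2$. By Cauchy–Schwarz and (4),
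$$\mathbb E\,\Xi\le C_dK\sqrt{s\log(n/s)/m}\le\delta^2/8 .$$
McDiarmid's inequality then gives $\Xi\le\delta^2/4$, except with probability $e^{-m\delta^4/32}$. On this event, $\mathrm{Loss}\le\mathrm{Loss}_m+\delta/2$.

Take a union bound over all pairs from a $\delta/(8\sqrt n)$-net of $\mathrm{Range}(G)$. There are at most $(1+16Lr\sqrt n/\delta)^{2k}$ pairs, so (3) and (4) give the stated probability. Passing to the nearest net point changes each Fourier coefficient by at most $\delta/8$. Replacing both $\mathbf x$ and $\mathbf q$ therefore changes each of the two losses by at most $\delta/4$. ∎

### C.4 Completing the Proofs

*Proof of Theorem 1.* The pair $(\mathbf x,\mu)$ is feasible in (2), with value $\|\boldsymbol\eta\|_2^2$. By the triangle inequality,
$$\mathrm{Loss}_m\le\frac{2\|\boldsymbol\eta\|_2+\sqrt\tau}{\sqrt m}.$$
If the frequencies enumerate $\Lambda$, then $\mathrm{Loss}=\mathrm{Loss}_m$. Otherwise we use Lemma 7. In both cases, Lemma 6 provides $g$ with
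$$\mathrm{Err}(g)\le C_0\frac{2\|\boldsymbol\eta\|_2+\sqrt\tau}{\sqrt m}+(C_0+1)\delta .$$

For $(F,F')=(\hat x,\hat q)$ or $(\hat\mu,\hat\nu)$, we have pointwise
$$|F'-gF|\le\big(1+|\hat x|+|F|+|F'|\big)\min\Big\{1,\frac{|F'-gF|}{1+|\hat x|}\Big\}.$$
By (A1) and Lemma 1, the first factor has $L^2$ norm at most $C_dK$. Cauchy–Schwarz now gives (5), after rescaling $\delta$. If the Fourier coefficients of the range are bounded by $K$, then for $(\hat x,\hat q)$ the first factor is at most $4K$ pointwise. This gives the Euclidean bound. ∎

*Proof of Theorem 2.* The events that an unordered pair of points shares a cell are pairwise independent. The number of ordered pairs sharing a cell thus has mean at most $3^ds^2/n$, and variance at most twice its mean. For small $c$, Chebyshev's inequality shows that the configuration is dilute with probability at least $1-8\cdot3^d/s$.

Conditioned on this event, its law satisfies (A2). Apply Theorem 1 with $G\equiv0$, $k=1$, $Lr=2$, all frequencies, $\tau=0$, and $\eta_i=|\hat\nu(\xi_i)|-|\hat\mu(\xi_i)|$. With this noise, $(\mathbf 0,\nu)$ is an exact minimizer of (2). ∎

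## D Proof of Theorem 3 (Lower Bounds)

As in the lower bounds for linear measurements [24, 25], we place a large separated family in the range of a Lipschitz map. We use two facts.

**Building a model.** The ball $B_2^k(r)$ contains at least $(Lr/2)^k$ points $\mathbf z_j$ at mutual distance at least $2/L$. Given at most that many objects $\mathbf x_j$ with $|\hat x_j|\equiv1$, define
$$G(\mathbf z)=\sum_j\big(1-L\|\mathbf z-\mathbf z_j\|_2\big)_+\,\mathbf x_j .$$
The summands are $L$-Lipschitz and are nonzero on disjoint open balls, so $G$ is $L$-Lipschitz. Its range contains every $\mathbf x_j$, and all its Fourier coefficients are bounded by $1$.

**Random signs.** Let $|F|\equiv|F'|\equiv1$, and let $u:\Lambda\to\{\pm1\}$ be uniformly random. Then

$$\mathbb P\Big(\min_{g\in\mathcal G}\|uF'-gF\|_{L^1}<\tfrac12\Big)\le C_d\,ne^{-n/32}. \tag{19}$$

Indeed, $\|uF'-gF\|_{L^1}\ge1-\operatorname{Re}\mathbb E_\xi\big[u\overline{F'}\,gF\big]$. For fixed $g$, Hoeffding's inequality shows that this real part exceeds $1/4$ with probability at most $e^{-n/32}$. Restricting translations to a grid of mesh $1/(32dR)$ changes it by less than $1/4$, and leaves at most $C_dn$ choices of $g$.

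**Case (a).** By Lemma 1, choose $J=J(d,\delta)$ so that the rounding $\mu'$ of each $\mu\in\mathcal A$ with all $\omega_j=1$ satisfies $\|\hat\mu-\hat\mu'\|_{L^2}\le\delta/2$. For $C'$ large enough, the number of possible $\mu'$ is at most
$$\binom{(JR)^d+s}{s}\le(Lr/2)^k/2 .$$

For each $\mu'$, write $\hat\mu'=|\hat\mu'|\phi$ with $|\phi|\equiv1$. Put $\hat x=\mathrm i\phi$ and $\hat x'=\mathrm iu\phi$. By (19), the signs $u$ can be chosen so that these objects are at distance at least $1/2$ modulo $\mathcal G$. Place all these objects in the range of $G$. Since
$$|\hat x+\hat\mu'|=\sqrt{1+|\hat\mu'|^2}=|\hat x'+\hat\mu'|,$$
the magnitudes taken with $\mu$ differ by at most $\delta$ in $L^2$.

**Case (b).** Draw $M=\lceil2/\delta\rceil^m+1$ objects whose Fourier coefficients are independent uniform signs. For $C'$ large enough, $M\le(Lr/2)^k$ and $M^2C_d\,ne^{-n/32}<1$. By (19), the objects can be chosen at mutual distance at least $1/2$ modulo $\mathcal G$. Place them in the range of $G$.

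For any $\mu$ and any frequencies, their measurement vectors lie in the cube of side $2$ centered at $(|\hat\mu(\xi_i)|)_{i\le m}$. This cube is a union of $M-1$ cubes of side at most $\delta$. Two of the measurement vectors therefore differ by at most $\delta$ in every coordinate. ∎
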